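\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}

\title{The Z-Bus Method Converges in Every Solvable DC Microgrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freezing the Jacobian of the dc power flow at its no-load value turns Newton's method into the Z-bus method, which needs a single matrix factorization. For grids that contain both constant power loads and constant power generators, its convergence has been guaranteed only under bounds on the injections. This paper removes those bounds. From a flat start, and without damping, the method converges to a positive voltage profile if and only if the power flow has a solution, and the limit is always the high-voltage solution. The result holds for any topology, for injections of any sign and size, and at the point of voltage collapse itself. It covers master-slave operation and island operation with current droop. The proof uses a family of concave invariants of the iteration and an energy estimate on the convex set that they define.
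\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onverters} that regulate their power make the steady state of a dc microgrid the solution of a non-linear system, which may have several solutions or none. When a power flow routine fails, its user needs to know whether the fault lies with the grid or with the routine. A sufficient condition for convergence cannot settle this, because it says nothing about the solvable cases that violate it.

The question is especially relevant for methods with a constant matrix, which are preferred when the power flow is solved many times. Garc\'es \cite{garces18} studied such an approximated Newton method by a contraction argument, and reported a test case in which it converges although his condition fails. The most common member of this family is the Z-bus method, also called the method of successive approximations. In radial grids it is the backward/forward sweep \cite{sweep}. It is also the reactive step of the fast decoupled load flow \cite{stott} when resistances and angles are neglected.

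In this paper we show that the Z-bus method needs no condition other than the existence of a solution. In the notation of Section~II, the iteration
\[
 Yv_{k+1}=b+P/v_k
\]
converges from a flat start to the high-voltage solution of $Yv=b+P/v$ for \emph{every} vector $P$ for which a positive solution exists (Theorem~\ref{th:main}).

Earlier analyses of this iteration use contraction or monotonicity. Contraction conditions were given for dc grids in \cite{garces17,taheri}. For instance, Taheri and Kekatos \cite{taheri} require $4\|Y^{-1}\|\|P\|\le\min_i(Y^{-1}b)_i^2$. Related conditions for ac grids appear in \cite{bolognani,wang,bazrafshan,cui}, and Todescato \cite{todescato} enlarged the certified dc region by separating loads from generators. All of these conditions are only sufficient. If there are no generators, the iteration preserves order, and a standard monotone argument reaches the solvability boundary. With injections of both signs it neither preserves nor reverses order. Exact guarantees are known for other, specially designed procedures: a monotone iteration on squared voltages for homogeneous radial grids \cite{dvijotham}, and the integration of differential equations \cite{matveev,jeeninga}. The last two works also establish the existence and stability of the high-voltage solution, which we use.

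Two classical ideas guide the proof. The first is to compose a solution with a concave function and apply a maximum principle, as in \cite{weinberger,burkholder}. The second is to test a stability inequality with a non-linear function of the unknown, as in \cite{crandall}. The new ingredients are the concave functions, which depend on the whole history of the iteration at a node, and the multipliers that make the second idea work. Throughout, ``dc'' means direct current, and no linearization of an ac grid is involved.

Section~II presents the model. Section~III introduces the method and proves that its iterates remain positive and bounded. Section~IV proves convergence, and Section~V gives an example. Conclusions follow, and two proofs are deferred to the appendix.

\section{Grid Model}

Products, quotients and inequalities of vectors are taken entry by entry. We write $\one$ for a vector of ones, $t^+=\max(t,0)$ and $t^-=(-t)^+$.

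\subsection{Master-slave operation}

Consider a connected resistive grid whose master node has voltage $v_v>0$. As in \cite{garces18}, constant resistance terminals are removed by a Kron reduction. The currents at the $n$ remaining terminals are then $Y_{pv}v_v+Y_{pp}v$. These terminals inject the powers $P\in\mathbb R^n$, positive for generators and negative for loads. With $Y=Y_{pp}$ and $b=-Y_{pv}v_v$, the power flow is
\begin{equation}
 Yv=b+P/v,\qquad v>0. \label{eq:pf}
\end{equation}
Several voltage-controlled nodes lead to the same equation.

\subsection{Island operation}

Let $Y_s$ be the reduced admittance matrix without the master node. Under current droop (virtual resistance), the terminals inject $P/v-C(v-v_{\rm ref})$, where $C\ne0$ is diagonal and non-negative, and $v_{\rm ref}>0$. This is again \eqref{eq:pf}, with $Y=Y_s+C$ and $b=Cv_{\rm ref}$. The power droop considered in \cite{garces18} gives a negative $b$ and is not covered here.

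\section{Approximated Newton Method}

The Jacobian of the mismatch $Yv-b-P/v$ is $Y+\diag(P/v^2)$. Replacing it by its no-load value $Y$ in Newton's step gives the Z-bus method
\begin{equation}
 v_{k+1}=v_k-Y^{-1}(Yv_k-b-P/v_k)=Y^{-1}(b+P/v_k). \label{eq:it}
\end{equation}
The value of $v_k$ at node $i$ is denoted $v_k(i)$. Only the following assumptions are used.

\begin{description}
\item[A1] $Y$ is symmetric and positive definite, with $Y_{il}\le0$ for $i\ne l$.
\item[A2] $b\ge0$, and each connected component of the graph of $Y$ has a node with $b_i>0$.
\item[A3] The initial point satisfies $Yv_0\ge b$.
\end{description}

Both operation modes satisfy A1 and A2, which imply $Y^{-1}\ge0$ and $Y^{-1}b>0$. Hence A3 gives $v_0>0$. Assumption A3 holds for the no-load voltages $Y^{-1}b$. It also holds for any flat start at or above the largest source or reference voltage, in particular for $v_0=\one$ when those voltages are 1\,pu. The solution may lie far above $v_0$.

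We start from a known fact \cite{matveev,jeeninga}.

\begin{theorem}[High-voltage solution]\label{th:hv}
If \eqref{eq:pf} has a solution, then it has a solution $v_*$ with $v_*\ge v$ for every solution $v$, and $Y+\diag(P/v_*^2)$ is positive semidefinite.
\end{theorem}
\begin{proof} A short proof under A1 and A2 is given in Appendix A. \end{proof}

It is not evident that \eqref{eq:it} stays positive. An overestimate of a generator voltage reduces its current in the next step, while the loads that depend on it still have to be supplied. The following definition describes the histories that can occur at a node.

\begin{definition}
For $r>0$ and real $y_0,y_1,\dots$, define functions on $[0,1]$ by
\begin{equation}
 g_0(s)=y_0,\qquad g_{k+1}(s)=y_{k+1}-\frac{r^2}{2}\int_s^1\frac{d\tau}{g_k(\tau)}, \label{eq:g}
\end{equation}
for as long as $g_k$ is positive on $[0,1]$. Let $\Omega_k$ be the set of points $(r,y_0,\dots,y_k)$ for which $g_0,\dots,g_k$ are positive. Let $\K$ be the set of sequences $x=(x_k)_{k\ge0}$ such that $(1,x_0,\dots,x_k)\in\Omega_k$ for all $k$.
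\end{definition}

Each $g_k$ is non-decreasing and $g_k(1)=y_k$. Thus, writing $h_{k+1}=g_{k+1}(0)$, the set $\Omega_{k+1}$ is the part of $\Omega_k\times\mathbb R$ where $h_{k+1}>0$.

\begin{lemma}\label{lem:concave}
Each $\Omega_k$ is an open convex cone containing $\one$. On $\Omega_k\times\mathbb R$, the function $h_{k+1}$ is smooth, concave, homogeneous of degree one and non-decreasing in $y_0$. It satisfies
\begin{equation}
 \nabla h_{k+1}\cdot V=0,\qquad V=(1/r,\,0,\,1/y_0,\dots,1/y_k). \label{eq:first}
\end{equation}
In particular, $\K$ is convex and contains the constant sequence $1$.
\end{lemma}

\begin{proof}
For $g>0$, the function $r^2/g$ is jointly convex, homogeneous of degree one and decreasing in $g$. By induction in \eqref{eq:g}, each $g_{k+1}(s)$ is therefore smooth, concave, homogeneous and non-decreasing in $y_0$ on $\Omega_k\times\mathbb R$, and $\Omega_{k+1}$ is an open convex cone. At the point $\one$, the same induction gives $g_k(s)>\sqrt s$ for $0\le s<1$.

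The functions $G_j(\sigma)=g_j(2\sigma/r^2)$ solve $G_0'=0$, $G_{j+1}'=1/G_j$, with $G_j(r^2/2)=y_j$. The field $V$ moves this terminal condition along the same solution, so it leaves $h_{k+1}=G_{k+1}(0)$ unchanged.
\end{proof}

\begin{proposition}[Positivity]\label{pr:pos}
Suppose that A1 to A3 hold and \eqref{eq:pf} has a solution. Then all iterates \eqref{eq:it} are positive, and at every node $i$ the sequence $x_k(i)=v_k(i)/v_*(i)$ belongs to $\K$.
\end{proposition}

\begin{proof}
By homogeneity, it suffices to show that $(v_*(i),v_0(i),\dots,v_k(i))\in\Omega_k$ for all $i$ and $k$. This is true for $k=0$. Assume it for $k$, and put $h=h_{k+1}$ and $\pi_i=(v_*(i),v_0(i),\dots,v_{k+1}(i))$. Equations \eqref{eq:pf} and \eqref{eq:it} give
\[
 \sum_lY_{il}\pi_l=b_i\one+P_iV(\pi_i)+(Yv_0-b)_i\,(0,1,0,\dots,0).
\]
Concavity and homogeneity imply $h(\pi)\le\nabla h(\pi_i)\cdot\pi$, with equality at $\pi=\pi_i$. Using $Y_{il}\le0$ for $l\ne i$, then \eqref{eq:first} and A3, we obtain
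\[
 \sum_lY_{il}h(\pi_l)\ \ge\ \nabla h(\pi_i)\cdot\sum_lY_{il}\pi_l\ \ge\ b_i\nabla h(\pi_i)\cdot\one\ \ge\ b_ih(\one).
\]
The power $P_i$ has dropped out, whatever its sign. Hence $h(\pi_i)\ge h(\one)(Y^{-1}b)_i>0$, that is, $\pi_i\in\Omega_{k+1}$.
\end{proof}

We need three properties of $\K$. The third expresses that the products $x_kx_{k+1}$ are at least one in an averaged sense. Define
\[
 \Lambda(\beta)=-\min(\log\beta,\,3),\qquad c(t)=\tfrac58(t^+)^2+\tfrac12(t^-)^2 .
\]

\begin{lemma}\label{lem:K}
Let $x\in\K$ and $\beta_k=x_kx_{k+1}$. Then $\beta_k>1/2$ and $\beta_k+\beta_{k+1}>11/7$ for all $k\ge0$. Moreover, there are numbers $\theta_{-1},\theta_0,\dots$ with $|\theta_k|\le5/2$ such that
\begin{equation}
 \gamma^2\Lambda(\beta_k)-c(\gamma-\alpha)\le\theta_k\gamma^2-\theta_{k-1}\alpha^2
 \qquad\text{for all }\alpha,\gamma\ge0,\ k\ge0. \label{eq:avg}
\end{equation}
\end{lemma}

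\begin{proof}
Take $r=1$ and $y=x$ in \eqref{eq:g}, and let $a_k(s)=s/(g_k(s)g_{k+1}(s))$, $a_{-1}=0$. Since $g_k$ is non-decreasing and $g_{k+1}(0)>0$, we have $g_{k+1}(s)>s/(2g_k(s))$. So $a_k<2$ and $\beta_k=1/a_k(1)>1/2$.

Next, insert $g_{k+1}(s)\le x_{k+1}-(1-s)/(2x_k)$ in $g_{k+2}(0)>0$. This gives $\tau:=x_{k+2}/x_k>-\log(1-1/(2\beta_k))$, and therefore
\[
 \beta_k+\beta_{k+1}=(1+\tau)\beta_k>\frac{1+\tau}{2(1-\exp(-\tau))}>\frac{11}{7}.
\]
The last step holds because $1+\tau+\frac{22}7\exp(-\tau)\ge2+\log\frac{22}{7}>\frac{22}7$.

For \eqref{eq:avg}, put $\mu_k=\frac12\big(1-\int_0^1a_k\big)\in[-\frac12,\frac12]$. Differentiation gives $s(\log a_k)'=1-(a_k+a_{k-1})/2$. Integration by parts and Jensen's inequality yield
\[
 -\log\beta_k=\int_0^1\log a_k+\mu_k+\mu_{k-1}\le\log(1-2\mu_k)+\mu_k+\mu_{k-1}.
\]
Let $\vartheta(\mu)=-\kappa\mu/(\kappa-\mu)$, where $\kappa=5/8$ for $\mu\ge0$ and $\kappa=1/2$ for $\mu<0$. The derivative of $\vartheta(\mu)-\mu-\log(1-2\mu)$ has the sign of $\mu\,[4\kappa^2-2\kappa+(1-4\kappa)\mu+2\mu^2]$, which is the sign of $\mu$. Hence $\log(1-2\mu)+\mu\le\vartheta(\mu)$. Set $\theta_k=\vartheta(\mu_k)\in[-\frac52,\frac14]$. Since also $\theta_k+\mu_{k-1}\ge-3$, we get $\Lambda(\beta_k)\le\theta_k+\mu_{k-1}$.

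It remains to check that $\mu\gamma^2+\vartheta(\mu)\alpha^2\le c(\gamma-\alpha)$. If $\mu(\gamma-\alpha)\le0$, the left side is at most $\mu(\gamma^2-\alpha^2)\le0$. Otherwise $c(\gamma-\alpha)=\kappa(\gamma-\alpha)^2$, and this exceeds the left side by $((\kappa-\mu)\gamma-\kappa\alpha)^2/(\kappa-\mu)$.
\end{proof}

\begin{corollary}\label{co:bdd}
Under the hypotheses of Proposition~\ref{pr:pos}, the iterates stay in a compact subset of $(0,\infty)^n$.
\end{corollary}

\begin{proof}
From $\beta_k>1/2$ we have $1/v_k\le2v_{k+1}/v_*^2$. Thus $\tilde Yv_{k+1}\ge b$, where $\tilde Y=Y+2\diag(|P|/v_*^2)$ also satisfies A1 and A2. So $v_{k+1}\ge\tilde Y^{-1}b>0$, and \eqref{eq:it} then gives an upper bound.
\end{proof}

\section{Global Convergence}

Bounded iterates could still oscillate. We exclude this by proving that $\sum_k\|v_{k+2}-v_k\|^2$ is finite. The equations of two consecutive steps will be multiplied by functions of the three iterates involved.

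For a positive sequence $x$ and an index $k$, put $u_0=x_k$, $w=1/x_{k+1}$, $u_1=x_{k+2}$, and
\begin{gather*}
 F=u_1-w,\qquad G=u_0-w,\qquad D=u_1-u_0,\qquad W=F+\tfrac14D,\qquad X=(u_1-\tfrac74u_0)^+,\\
 H=4u_1-2u_0-w,\qquad J=-w^2(u_0+\tfrac16X),\qquad N=2W^2+\tfrac38D^2+\tfrac16X\,(w^2/u_0-w).
\end{gather*}
We write $H_k(x)$, $J_k(x)$ and $N_k(x)$ when the arguments matter. Expansion shows that
\begin{equation}
 H\,(x_{k+2}-1/x_{k+1})+J\,(x_{k+1}-1/x_k)=N+\tfrac12(x_{k+2}^2-x_k^2). \label{eq:id1}
\end{equation}
Now let $x$ move along a segment, and denote derivatives by a dot. Put $p_0=\dot u_0$, $p_1=\dot u_1$, $q=-\dot w$, $\delta=p_1-p_0$ and $a=w/u_0$. Let $\eta=p_1-\frac74p_0$ if $X>0$, and $\eta=0$ otherwise. Then $\dot X=\eta$ except at one point at most, and
\begin{align}
 &\dot H\,\dot x_{k+2}+\dot J\,\dot x_{k+1}=Q+p_1^2-p_0^2, \label{eq:id2}\\
 &Q:=2p_1^2+\delta^2+q\delta+2(u_0+\tfrac16X)q^2/w-\tfrac16q\eta, \nonumber\\
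 &\dot N=4W(p_1+q+\tfrac14\delta)+\tfrac34D\delta+\tfrac16\big[\eta w(a-1)-X((2a-1)q+a^2p_0)\big]. \nonumber
\end{align}
The next lemma is an inequality in six real variables, in which $Q$ and $\dot N$ stand for these expressions. It says that $Q+\dot N+2N$ is positive up to terms that \eqref{eq:avg} makes telescope.

\begin{lemma}\label{lem:cell}
There is an absolute constant $\varepsilon>0$ with the following property. Let $w>0$, $u_0,u_1\ge w/2$ and $u_0+u_1\ge11w/7$. Let $p_0,p_1,q$ be real, and put $\chi_j=\min(p_j^+,u_j/3)$ for $j=0,1$. Then there is $\chi\ge0$ such that
\begin{equation}
 Q+\dot N+2N+2\big[\chi^2\Lambda(u_0/w)-c(\chi-\chi_0)\big]+2\big[\chi_1^2\Lambda(u_1/w)-c(\chi_1-\chi)\big]\ge\varepsilon\delta^2. \label{eq:cell}
\end{equation}
One can take $\chi=0$ when $\chi_0=\chi_1=0$. In particular, $N\ge0$.
\end{lemma}
\begin{proof} See Appendix B. The last claim is the case $p_0=p_1=q=0$. \end{proof}

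\begin{lemma}\label{lem:line}
Let $x,y\in\K$, $d=y-x$, $m\ge2$ and $S=\sum_{k<m}N_k$. Then
\begin{multline*}
 \sum_{k<m}\big[(H_k(y)-H_k(x))\,d_{k+2}+(J_k(y)-J_k(x))\,d_{k+1}\big]\\
 \ge\tfrac12\big(\sqrt{S(y)}-\sqrt{S(x)}\big)^2+\varepsilon\sum_{k<m}(d_{k+2}-d_k)^2-22\max_{k\le m+1}d_k^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Write $\Sigma=\sum_{k<m}(d_{k+2}-d_k)^2$ and $B=\max_{k\le m+1}d_k^2$. Every point $z=x+sd$ with $0\le s\le1$ lies in $\K$. By Lemma~\ref{lem:K}, it satisfies the hypotheses of Lemma~\ref{lem:cell} at each index. Fix $t\ne0$ and apply that lemma with the derivatives divided by $t$. At index $k$ we have $\chi_0=\psi_k$ and $\chi_1=\psi_{k+2}$, where $\psi_k=\min((d_k/t)^+,z_k/3)$. By \eqref{eq:avg}, the two brackets in \eqref{eq:cell} add up to at most $\theta_{k+1}\psi_{k+2}^2-\theta_{k-1}\psi_k^2$. Multiply by $t^2$ and sum over $k<m$. Four boundary terms remain, and $t^2\psi_k^2\le B$, so
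\[
 \sum_{k<m}Q_k+t\dot S+2t^2S\ge\varepsilon\Sigma-20B .
\]
By continuity this also holds for $t=0$. For $\omega>0$, the choice $t=-\dot S/(4(S+\omega))$ gives
\[
 \sum_{k<m}Q_k\ge\frac12\Big(\frac{d}{ds}\sqrt{S+\omega}\Big)^2+\varepsilon\Sigma-20B .
\]
All the functions involved are continuous and piecewise smooth in $s$. Use \eqref{eq:id2}, whose extra terms sum to at least $-2B$, and integrate over $[0,1]$. The Cauchy--Schwarz inequality and $\omega\to0$ finish the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Exact condition for convergence]\label{th:main}
Let A1 to A3 hold, and let $P\in\mathbb R^n$ be arbitrary. The following statements are equivalent.
\begin{enumerate}
\item The power flow \eqref{eq:pf} has a solution.
\item The iterates \eqref{eq:it} are all positive and converge to a positive vector.
\end{enumerate}
In that case the limit is the high-voltage solution $v_*$.
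\end{theorem}

\begin{proof}
A positive limit of \eqref{eq:it} solves \eqref{eq:pf}. Conversely, suppose that a solution exists, and let $x_k=v_k/v_*$.

\emph{Step 1: normalized equations.} Add a node $0$ with $x_k(0)=1$. Define symmetric weights $\omega_{il}=-Y_{il}v_*(i)v_*(l)$ for distinct $i,l\ge1$, and $\omega_{i0}=b_iv_*(i)$. They are non-negative and, by A2, define a connected graph. Put
\[
 (Lx)(i)=\sum_{l\ne i}\omega_{il}(x(i)-x(l)),\qquad
 \En(\phi,x)=\sum_{0\le i<l\le n}\omega_{il}(\phi(i)-\phi(l))(x(i)-x(l)).
\]
The matrix $\diag(v_*)Y\diag(v_*)$ has off-diagonal entries $-\omega_{il}$ and row sums $\omega_{i0}+P_i$. Hence \eqref{eq:it} becomes
\begin{equation}
 (Lx_{k+1})(i)+P_i\big(x_{k+1}(i)-1/x_k(i)\big)=0,\qquad i\ge1, \label{eq:norm}
\end{equation}
and the semidefiniteness in Theorem~\ref{th:hv} becomes
\begin{equation}
 \En(\phi,\phi)+2\sum_{i\ge1}P_i\phi(i)^2\ge0\qquad\text{whenever }\phi(0)=0. \label{eq:stab}
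\end{equation}

\emph{Step 2: energy estimate.} For any $\phi$ we have $\sum_{i\ge1}\phi(i)(Lx_k)(i)=\En(\phi,x_k)+\phi(0)j_k$, where $j_k=-(Lx_k)(0)$. Evaluate $H_k$, $J_k$ and $S$ on the sequence of each node. At node $0$ they equal $1$, $-1$ and $0$. Multiply equation \eqref{eq:norm} for $x_{k+2}$ by $H_k$, and the one for $x_{k+1}$ by $J_k$. Sum over $i\ge1$ and $k<m$, and use \eqref{eq:id1}. The terms $j_{k+2}-j_{k+1}$ and $x_{k+2}^2-x_k^2$ telescope, so Corollary~\ref{co:bdd} gives
\[
 \sum_{k<m}\big[\En(H_k,x_{k+2})+\En(J_k,x_{k+1})\big]+\sum_{i\ge1}P_iS(i)\le C_1,
\]
with $C_1$ independent of $m$. By Proposition~\ref{pr:pos} and Lemma~\ref{lem:concave}, the sequences of all nodes lie in $\K$. Applying Lemma~\ref{lem:line} to each pair of nodes yields
\[
 \tfrac12\En(\sqrt S,\sqrt S)+\sum_{i\ge1}P_iS(i)+\varepsilon\sum_{k<m}\En(x_{k+2}-x_k,\,x_{k+2}-x_k)\le C_2,
\]
with $C_2$ independent of $m$. The first two terms have a non-negative sum by \eqref{eq:stab}. Since $\En$ is positive definite on functions vanishing at node $0$, it follows that $\sum_k\|v_{k+2}-v_k\|^2<\infty$.

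\emph{Step 3: no cycles of period two.} Let $(v,v')$ be a limit point of $(v_k,v_{k+1})$. Both vectors are positive, and Step 2 gives $v\,(Yv'-b)=P=v'\,(Yv-b)$. Thus the ratio $\rho=v'/v$ satisfies
\[
 \sum_{l\ne i}(-Y_{il})v(l)\,(\rho(i)-\rho(l))+b_i(\rho(i)-1)=0 .
\]
A maximum of $\rho$ above $1$, or a minimum below $1$, would propagate to a node with $b_i>0$ and contradict this equation. So $v'=v$. Consequently $v_{k+1}-v_k\to0$, and every limit point $v$ of the iterates solves \eqref{eq:pf}. In particular $v\le v_*$.

\emph{Step 4: identification of the limit.} Let $v$ be a limit point and fix a node $i$. Summing \eqref{eq:avg} with $\alpha=\gamma=1$ shows that any $m$ consecutive values of $\Lambda(x_k(i)x_{k+1}(i))$ add up to at most $5$. Since $v_{k+1}-v_k\to0$, we get $m\Lambda(v(i)^2/v_*(i)^2)\le5$ for every $m$. Hence $v(i)\ge v_*(i)$. So $v_*$ is the only limit point of the bounded sequence $v_k$.
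\end{proof}

\begin{remark}
Only the semidefinite inequality \eqref{eq:stab} was used. The theorem therefore includes the point of voltage collapse, where the Jacobian is singular.
\end{remark}

\begin{remark}
An iterate with a non-positive entry proves that the grid has no operating point, so there is no need to try another initial point or another solver. We do not claim that such an iterate appears in every unsolvable case.
\end{remark}

\begin{corollary}
If \eqref{eq:pf} is solvable and the Jacobian at $v_*$ is non-singular, then $\limsup_k\|v_k-v_*\|^{1/k}\le\varrho<1$, where $\varrho$ is the spectral radius of $Y^{-1}\diag(P/v_*^2)$.
\end{corollary}

\begin{proof}
The matrix $Y+\diag(P/v_*^2)$ is positive definite by hypothesis and Theorem~\ref{th:hv}. So is $Y-\diag(P/v_*^2)$, whose quadratic form at $v_*\phi$ is $\En(\phi,\phi)$ with $\phi(0)=0$. Hence $\varrho<1$. The derivative of \eqref{eq:it} at $v_*$ is $-Y^{-1}\diag(P/v_*^2)$, and $v_k\to v_*$ by Theorem~\ref{th:main}.
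\end{proof}

\section{Numerical Example}

Take a master node at 1\,pu, followed by a generator and a load along two lines of unit resistance:
\[
 Y=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad P=\begin{pmatrix}4\\-1\end{pmatrix}.
\]
The data are deliberately extreme. The load is eight times what the master node alone could supply, and $4\|Y^{-1}\|_\infty\|P\|_\infty=48$, whereas the contraction condition of \cite{taheri} allows $1$.

The load voltage $y$ of a solution satisfies $(y-1)(y^3-y-2)=0$. The solutions are $(2,1)$ and $v_*\approx(2.1787,\,1.5214)$. Table~\ref{tab:it} lists the first iterates. They start below both solutions, overshoot, and oscillate toward $v_*$.

\begin{table}[h]
\centering
\caption{Z-bus iterates from a flat start}\label{tab:it}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$k$&0&1&2&3&4&5&6&7&8\\\hline\hline
generator&1&4&1.6667&2.65&1.9831&2.3306&2.1081&2.2307&2.1538\\
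load&1&3&1.3333&1.90&1.4568&1.6442&1.4999&1.5640&1.5144\\\hline
\end{tabular}
\end{table}

The choice of the constant matrix matters. Freezing the flat-start Jacobian $Y+\diag(P)$, as in \cite{garces18}, gives here the map
\[
 (x,y)\mapsto\big(y+1/y,\ \ 6(y+1/y)-4(x+1/x)-1\big).
\]
It sends $(1,1)$ to $(2,3)$. On the region $1\le x\le y$, which it preserves, the new value of $y$ exceeds $2y-1$. That variant therefore diverges in this solvable grid.

\section{Conclusions}

In a dc microgrid under master-slave control or current droop, the set of injections for which the flat-start Z-bus method converges to positive voltages is exactly the set for which an operating point exists. The method always selects the high-voltage solution, so a preliminary convergence test, damping and continuation are not needed for correctness. The proof gives no bound on the number of iterations that is independent of the grid. Such a bound, the case of power droop, and the coupled ac equations are not settled here.

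\appendix

\subsection{Proof of Theorem \ref{th:hv}}

The set $\mathcal S=\{v>0: Yv\le b+P/v\}$ contains all solutions. It is bounded, because $v^\top Yv\le b^\top v+\one^\top P$ on it. It is closed under entrywise maxima, because $Y_{il}\le0$ for $i\ne l$. Its supremum $v_*$ is thus the limit of a non-decreasing sequence in $\mathcal S$, and belongs to $\mathcal S$. If the inequality at some node were strict, that entry of $v_*$ could be increased within $\mathcal S$. So $v_*$ is a solution.

Suppose that the least eigenvalue $\lambda$ of $Y+\diag(P/v_*^2)$ is negative. By the Perron--Frobenius theorem it has an eigenvector $z$ that is positive on one connected component and zero elsewhere. The mismatch at $v_*+tz$ is $t\lambda z+O(t^2)$ on that component and zero elsewhere. Then $v_*+tz\in\mathcal S$ for small $t>0$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:cell}}

The notation introduced here is local to this proof. Decimal constants in inequalities are rounded in the safe direction. Squares of linear forms are bounded by the Cauchy--Schwarz inequality $(\sum\alpha_jt_j)^2\le(\sum\alpha_j^2/\lambda_j)\sum\lambda_jt_j^2$.

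\emph{Preliminaries.} Inequality \eqref{eq:cell} is homogeneous of degree two, so let $w=1$. Denote its left side by $T$, and put
\[
 e=a-1,\quad A=p_1+W,\quad M=W+\tfrac14\delta,\quad E=D+\tfrac12\delta,\quad \Delta=\chi_1-\chi_0,\quad\bar\chi=\tfrac12(\chi_0+\chi_1).
\]
Completing squares gives
\begin{multline}
 Q+\dot N+2N=2A^2+2(q+M)^2+2Gq^2+\tfrac34E^2+\tfrac{11}{16}\delta^2\\
 +\tfrac16\big[\eta(e-q)+X\,(2q^2-(1+2e)q+2e-a^2p_0)\big]. \label{eq:I}
\end{multline}
The minimum of $2(q+M)^2+2Gq^2$ over $q$ is $-2eM^2$. Let $\nu=p_0^-+p_1^-$ if $p_0p_1<0$, and $\nu=0$ otherwise. Then
\begin{equation}
 R:=\tfrac34E^2+\tfrac{11}{16}\delta^2-c(\Delta)\ \ge\ \tfrac34E^2+\tfrac{11}{16}\delta^2-\tfrac58\Delta^2\ \ge\ \tfrac23E^2+\tfrac1{16}\delta^2+\tfrac58\nu^2. \label{eq:R1}
\end{equation}
Indeed, $|\Delta|\le|\delta|-\nu$ if $p_0p_1<0$. Otherwise use $|\Delta|\le\max(|\delta|,|D|/3)$ and $D^2/9-\delta^2\le\frac4{35}E^2$.

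If $D\ge0$, we also have
\begin{equation}
 R\ge\tfrac38D^2+\tfrac38\big((D+\delta)^-\big)^2+\tfrac14\big((D+\delta)^+\big)^2. \label{eq:R2}
\end{equation}
To see this, write $R=\frac38D^2+\frac38(D+\delta)^2+\frac12\delta^2-c(\Delta)$. We need $c(\Delta)\le\frac12\delta^2+\frac18((D+\delta)^+)^2$. Since $\min(\delta,0)\le\Delta\le\max(\delta,D/3)$, this is clear if $\Delta\le\delta^+$ or $\delta\le-D$. In the remaining case $c(\Delta)\le\frac5{72}D^2\le\frac1{10}D^2\le\frac12\delta^2+\frac18(D+\delta)^2$.

Finally, if $u_1\ge1$ and $z_1=1-1/u_1$, then
\begin{equation}
 F\ge3z_1\chi_1,\qquad-\Lambda(u_1)\le z_1+\tfrac73z_1^2. \label{eq:log}
\end{equation}
The second bound holds because $(-\log(1-z)-z)/z^2$ is increasing and is below $7/3$ at $z=1-\exp(-3)$.

\medskip
\emph{Case 1: $X=0$ and $u_0\ge1$.} Let $z=1-1/u_0$ and $\chi=\bar\chi/u_0$. Then $\chi^2\log u_0\le z(1-z)\bar\chi^2$ and $2c(\chi-\chi_0)+2c(\chi_1-\chi)\le\frac52z^2\bar\chi^2+\frac58\Delta^2$. By \eqref{eq:I} and \eqref{eq:R1},
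\[
 T\ge S_0-\tfrac52z\bar\chi^2+2\chi_1^2\Lambda(u_1),\qquad S_0:=2A^2+\tfrac23E^2+\tfrac1{16}\delta^2+\tfrac58\nu^2 .
\]
If $p_0,p_1\le0$, then $T\ge S_0$. Otherwise put $m=\frac12(p_0^++p_1^+)=\frac12(p_0+p_1+\nu)\ge\bar\chi$. Note that $z\bar\chi\le G/3+zD/6$.

If $F\le0$, then $D\le0$ and $\Lambda(u_1)\ge0$. Since $m+G=A-\frac54E+\frac18\delta+\frac12\nu$,
\[
 \tfrac52z\bar\chi^2\le\tfrac56mG\le\tfrac5{24}(m+G)^2\le\tfrac5{24}\cdot\tfrac72S_0\le0.73\,S_0 .
\]

If $F>0$, then $\frac52z\bar\chi\le\frac{10}9(G+D/4)$. For $D\le0$ this follows from $G+D/4\ge3G/4$, and for $D>0$ from $zD\le\min(D,3G/4)$. Since $m+G+D/4=A-E+\nu/2$,
\[
 \tfrac52z\bar\chi^2\le\tfrac5{18}(m+G+D/4)^2\le\tfrac5{18}\cdot\tfrac{12}5S_0=\tfrac23S_0 .
\]
If in addition $\chi_1>0$, let $U=\frac78p_1+\frac18p_0^++F=A-\frac14E+\frac18\nu$. By \eqref{eq:log}, $U\ge(\frac78+3z_1)\chi_1$, and $(\frac78+3z_1)^2\ge4(z_1+\frac73z_1^2)$. Hence $-2\chi_1^2\Lambda(u_1)\le U^2/2\le0.31\,S_0$. In all cases $T\ge0.02\,S_0\ge\delta^2/800$.

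\medskip
\emph{Case 2: $X=0$ and $u_0<1\le u_1$.} Take $\chi=\bar\chi$, so that the two terms in $c$ contribute $-c(\Delta)$. Here $\Lambda(u_0)>0$, $\Lambda(u_1)>-1$ and $A^2\ge\chi_1^2$, so $T\ge R-2eM^2$. Let $y=4e/3$. From $F=D-eu_0$ and $D\le3u_0/4$ we get $0\le F\le(1-y)D$. As $M=F+(D+\delta)/4$, \eqref{eq:R2} gives
\[
 2eM^2\le\big(4y(1-y)^2+\tfrac38y\big)R\le\big(\tfrac{16}{27}+\tfrac38\big)R\le0.97R .
\]
Thus $T\ge0.03R\ge\delta^2/800$.

\medskip
\emph{Case 3: $X=0$ and $u_0,u_1<1$.} Let $f=1-u_0$ and $g=1-u_1$. Then $f+g\le3/7$, $D=f-g$ and $e=f/(1-f)\le3/4$. Take $\chi=\bar\chi$. We have
\[
 T\ge T_1:=2A^2+\Gamma+R-2eM^2,\qquad\Gamma:=2\bar\chi^2\Lambda(u_0)+2\chi_1^2\Lambda(u_1)\ge0,
\]
and $M=-g+\frac14(D+\delta)=-g+\frac14E+\frac18\delta$. We show that $T_1\ge\delta^2/800$.

(a) \emph{$M\ge0$.} By \eqref{eq:R1}, $2eM^2\le\frac32(\frac14E+\frac18\delta)^2\le\frac32\cdot\frac{11}{32}R$, which suffices.

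(b) \emph{$p_1\ge u_1/3$.} Then $\Gamma\ge g(2+g)(1-g)^2/9\ge g(2-3g)/9$. Using $e\le(3-7g)/(4+7g)$,
\[
 \frac{2eM^2}{R+\Gamma}\le2e\Big(\frac{11}{32}+\frac{9g}{2-3g}\Big)\le1-\frac{62-579g+1449g^2}{16(4+7g)(2-3g)}\le0.97,
\]
since the last numerator exceeds $4$ and its denominator is below $129$.

In the two remaining subcases $p_1<u_1/3$. Put $r=(\bar\chi+\chi_1)/2$ and $\xi=(p_0-u_0/3)^+$. From $-M=(p_0+3p_1)/4-A$ and $-\log(1-t)\ge2t/(2-t)$ we obtain
\begin{equation}
 -M\le r+|A|+\tfrac14\xi,\qquad r^2\le\tfrac18\big(1/f+1/g-1\big)\,\Gamma . \label{eq:r}
\end{equation}

(c) \emph{$D\le0$.} By (a), assume $M<0$. We have $R\ge\frac1{16}\delta^2+\frac12\xi^2$: for $\xi=0$ use \eqref{eq:R1}, and for $\xi>0$ use $\Delta\le0$ and $\delta\le\Delta-\xi$. Since $f\le g$, we have $e\le3/11$, and \eqref{eq:r} gives
\[
 2eM^2\le2e\Big(\frac12+\frac1{4f}\Big)\big(2A^2+\Gamma+\tfrac12\xi^2\big),\qquad 2e\Big(\frac12+\frac1{4f}\Big)=\frac{1+3e}2<1 .
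\]
So $T_1\ge\delta^2/16$.

(d) \emph{$D>0$.} We first reduce to the situation $-M\le r+|A|$. This holds if $\xi=0$. It also holds if $p_0\ge u_0/3$ and $-\delta\le u_0/3+W$, because then $-M\le u_0/12+\frac34(p_1-A)$. Otherwise $p_0>u_0/3$ and
\[
 -\delta>u_0/3+W=\tfrac13-\tfrac23(f+g)+\tfrac7{12}D\ge\tfrac1{21}+\tfrac7{12}D .
\]
In this range $\chi_0$ does not depend on $p_0$, and
\[
 \frac{\partial}{\partial p_0}\Big(T_1-\frac{\delta^2}{800}\Big)\ge\tfrac32|\delta|-\tfrac34D-eg\ge\tfrac1{14}-eg>0,
\]
since $eg\le f(\frac37-f)/(1-f)\le\frac1{16}$. So we may decrease $p_0$ until one of the first two situations is reached.

By (a), assume again $M<0$. Then \eqref{eq:r} gives $2A^2+\Gamma\ge hM^2$ with $h=8fg/(f+g+3fg)$. Put $\sigma=f+g$ and $z=D/\sigma\in(0,1)$. The quotient
\[
 \frac{2e-h}{\sigma}=\frac{1+z}{1-\sigma(1+z)/2}-\frac{2(1-z^2)}{1+\frac34\sigma(1-z^2)}
\]
increases with $\sigma$. At $\sigma=3/7$,
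\begin{align*}
 \frac{2e-h}6&=\frac{1+z}{11-3z}-\frac{4(1-z^2)}{37-9z^2}\le\frac1{11}+\frac{14z}{121}+\frac{21z^2}{484}-\frac{4(1-z^2)}{37}\\
 &\le-0.017+0.116z+0.152z^2\le0.96\Big(\frac{z^2}2-\frac z{32}\Big)\le0.96\,\frac{z^2(1+2z)}4\le\frac{0.96\,z^2}{4(1-z)^2+z^2}.
\end{align*}
The last three steps use $0.017-0.146z+0.328z^2>0$, $z(z-\frac14)^2\ge0$ and $10z^3\le11z^2$. Hence, for every $\sigma\le3/7$,
\[
 (2e-h)(g^2+D^2/16)\le0.96\cdot\tfrac38D^2 .
\]
Since $|M|\le g+(D+\delta)^-/4$, we have $M^2\le(g^2+D^2/16)\big(1+((D+\delta)^-)^2/D^2\big)$. Now \eqref{eq:R2} gives $(2e-h)M^2\le0.96R$, so $T_1\ge0.04R\ge\delta^2/800$.

\medskip
In the last two cases $X>0$. Then $u_1>1$ and $D>0$, and \eqref{eq:log} gives $A^2\ge(1+3z_1)^2\chi_1^2$. Also $p_0=A-\delta-W$ and $\eta=\delta-\frac34p_0$.

\medskip
\emph{Case 4: $X>0$ and $u_0\ge1$.} Take $\chi=0$. Here $z_1\ge3/7$, so $\frac54+2z_1+\frac{14}3z_1^2\le\frac58(1+3z_1)^2$. Also $\chi_0\le u_0/3\le4D/9$. The bracketed terms of \eqref{eq:cell} therefore contribute at least $-\frac58A^2-\frac{16}{81}D^2$. Let $z=1-a$. We bound three parts of \eqref{eq:I}.

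First, $X\le aD^2/3$, since $D=X+\frac34u_0$. Thus
\[
 \tfrac16X\big(2q^2-(1+2e)q+2e\big)\ge-\tfrac1{144}D^2(1-z)(1+12z+4z^2)\ge-\tfrac1{36}D^2 .
\]
Second, $\frac54D\le W\le\frac{31}{12}D$ and $a^2X\le D$. Thus
\[
 -\tfrac16a^2Xp_0\ge\tfrac16a^2X\big(\tfrac54a^2X-|A-\delta|\big)\ge-\tfrac1{30}(A-\delta)^2 .
\]
Third, let $U=5D+\delta$. Minimizing over $q$ and using $aM+e=aU/4$,
\[
 2(q+M)^2+2Gq^2+\tfrac16\eta(e-q)\ge a\Big(\frac{\eta U}{24}-\frac{\eta^2}{288}\Big)\ge-\frac{(\eta-0.3U)^2}{28}.
\]
The last step holds because $0<a\le1$ and $\eta U/24-\eta^2/288+(\eta-0.3U)^2/28$ is positive definite. Moreover,
\[
 \eta-0.3U=1.45\,\delta-0.75A+(0.75W-1.5D),\qquad|0.75W-1.5D|\le\tfrac9{16}D .
\]
What remains of $T$, apart from the two negative squares, is at least
\[
 \tfrac{11}8A^2+\big(\tfrac34-\tfrac{16}{81}-\tfrac1{36}\big)D^2+\tfrac34D\delta+\tfrac78\delta^2\ \ge\ S_1:=\tfrac{11}8A^2+\tfrac14D^2+\tfrac13\delta^2 .
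\]
Finally, $(A-\delta)^2/30\le0.13\,S_1$ and $(\eta-0.3U)^2/28\le0.29\,S_1$. So $T\ge S_1/2\ge\delta^2/6$.

\medskip
\emph{Case 5: $X>0$ and $u_0<1$.} Let $f=1-u_0\in(0,\frac12]$ and $s=-q$. Then
\[
 F>0,\quad D=F+f,\quad f\le e\le2f,\quad a\le2,\quad X=F+\tfrac74f-\tfrac34\le F+\tfrac14f .
\]
Take $\chi=\bar\chi$. We have $c(\Delta)\le\frac12\chi_0^2+\frac58\chi_1^2$ and $\frac58+2z_1+\frac{14}3z_1^2\le\frac58(1+3z_1)^2$. Also $\frac12\chi_0^2\le u_0^2/18\le D(D-X)/10$. So the bracketed terms of \eqref{eq:cell} contribute at least $-\frac58A^2-D(D-X)/10$. Put
\[
 U=2F+f+\tfrac16(e-5s),\qquad \Xi_0=\tfrac18(e+s),\qquad y=\tfrac16a^2X,\qquad\Xi=\Xi_0+y .
\]
Then \eqref{eq:I} gives
\begin{multline*}
 T\ge\tfrac{11}8A^2-\Xi A+\delta^2+(U+\Xi)\delta+\Xi W+\tfrac{13}{20}D^2+2(W-s)^2-2fs^2\\
 +\tfrac16X\big(2s^2+(1+2e)s+2e+\tfrac35D\big).
\end{multline*}
Complete the squares in $A$ and $\delta$, and use $\frac2{11}+\frac14\le\frac7{16}$. The terms containing $\Xi$, outside these squares, are at least $\Xi(W-U/2)-\frac7{16}\Xi^2$, where $W-U/2=\frac14(F-f)+\frac1{12}(5s-e)$. Since $y\le\frac23(F+f/4)$, the part involving $y$ satisfies
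\[
 y\big(W-\tfrac12U-\tfrac78\Xi_0-\tfrac7{16}y\big)\ge y\big(\tfrac{59}{192}s-\tfrac1{24}F-\tfrac{31}{96}f-\tfrac{37}{192}e\big).
\]
Using $a^2\le4$, $a^2f\le2e$ and $f\ge e/2$, we arrive at
\begin{equation}
 T\ge\big(\delta+\tfrac12(U+\Xi)\big)^2+T_2,\qquad T_2:=Q_0-2fs^2+\tfrac16X\big(2s^2+\gamma s+\tfrac78e\big), \label{eq:T2}
\end{equation}
where $\gamma=1+2e+\frac{59}{192}a^2\le4.23$ and
\[
 Q_0=\tfrac{13}{20}D^2+2(W-s)^2-\tfrac14U^2+\Xi_0(W-\tfrac12U)-\tfrac7{16}\Xi_0^2 .
\]
Expanding, and using $f\le e\le2f$,
\[
 Q_0\ge2.775F^2+1.279Ff+0.199f^2+1.871s^2-(4.136F+0.518f)s^++(4.13F+0.41f)s^- .
\]

If $s<0$, then $\frac16X\gamma|s|\le0.71(F+f/4)|s|$, so $T_2\ge2.775F^2+0.199f^2+0.871s^2$.

If $s\ge0$, let $\varphi=(f-0.16)^+\le0.34$ and $\mu=3.1\varphi$. From $e\ge4f^2\ge4f-1$ we get $a^2\ge16f-4$ and $\gamma+\sqrt{7e}\ge\max(0,\,18.2f-2.23)\ge6\mu$. The last term of $T_2$ is therefore at least $\mu s(F+\frac74f-\frac34)$. Completing the square in $F$,
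\[
 T_2\ge2.775\Big(F+\frac{1.279f-(4.136-\mu)s}{5.55}\Big)^2+0.05f^2+c_2s^2+c_1s,
\]
where
\[
 c_2=0.009+0.31\varphi-0.866\varphi^2\ge0.009,\qquad c_1=0.435f+\mu(1.519f-0.75).
\]
If $\varphi=0$, then $c_1>0$. Otherwise $c_1\ge0.0696-1.137\varphi+4.708\varphi^2>0$, as the discriminant is negative.

For both signs of $s$, then, $T_2$ is at least an absolute positive multiple of $F^2+f^2+s^2$. Since $|U+\Xi|$ is at most an absolute multiple of $F+f+|s|$, \eqref{eq:T2} gives $T\ge\varepsilon\delta^2$ for an absolute $\varepsilon>0$.

The five cases cover all possibilities, and in each of them $\chi=0$ when $\chi_0=\chi_1=0$. \qed

\end{document}
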